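# ON A SHORT PROOF OF THE KLEE–SAINT RAYMOND CHARACTERIZATION OF CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Correa, Hantoute, and Pérez-Aros [*SIAM J. Optim.*, 26 (2016), pp. 1312–1321]: if $f$ is a weakly lower semicontinuous epi-pointed function on a locally convex space, and $\operatorname{argmin}\{f-p\}$ is convex for all $p$ in a convex dense subset of $\operatorname{dom} f^*$, then $f^{**}=\sigma_{\operatorname{dom} f^*}\Box f$. The proof rests on compactness, the bipolar theorem, and one separation in $\mathbb R^n$. It uses no subdifferentials.

**Key words.** convexity, epi-pointed functions, biconjugate, minimax equality

**AMS subject classifications.** 26B25, 52A41, 49J35

## 1. Introduction.

The minimizers of a convex function form a convex set, and this remains true when a linear form is subtracted from the function. Saint Raymond proved a converse, which is a functional version of Klee's theorem [5] on weakly closed Chebyshev sets.

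THEOREM 1 (see [11, Theorem 10], as formulated in [2]). *Let $f$ be a proper weakly lower semicontinuous (lsc) function on a Banach space $X$. Suppose that $f-p$ is weakly inf-compact for every $p\in X^*$, and that $\operatorname{argmin}\{f-p\}$ is convex for every $p$ in a convex dense set $D\subseteq X^*$. Then $f$ is convex.*

The original proof involves a fixed-point theorem for multifunctions, and Ricceri [8] found an operator-theoretic proof in reflexive spaces. Correa, Hantoute, and Pérez-Aros [2, Theorem 8] obtained a more general result in locally convex spaces. They showed that

$$f^{**}=\sigma_{\operatorname{dom} f^*}\Box f \tag{1}$$

whenever $f$ is weakly lsc and epi-pointed and $\operatorname{argmin}\{f-p\}$ is convex for all $p$ in a convex dense subset of $\operatorname{dom} f^*$. Their argument starts from a formula for the subdifferential of the conjugate of a nonconvex function, proved in [1, Corollary 6]. It then compares $\partial f$ with $\partial f^{**}$, carries the comparison through inf-convolutions by subdifferential and conjugate calculus, and ends with a convergence lemma for monotone nets of functions.

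Other methods are available when the minimizers are unique. Ruf and Schmidt [10] study that case by representing $f^{**}$ with probability measures. Closer to the present work is Ricceri's minimax theorem [9, Theorem 1.2], which extends a result of Mosconi [7]. It concerns real-valued functions that are concave in one variable, and lsc and inf-compact with a unique minimizer in the other. Its proof is an induction on the dimension, based on an earlier minimax theorem for intervals.

Here we prove (1) under the hypotheses of [2]; see Theorem 5. We read the formula as saying that certain compact sublevel sets have a common point, and we check the finite intersection property directly (Proposition 4). None of the steps of [2] listed above is needed. The argument also shows that the inf-convolution is exact, and it gives the relative-interior version [2, Theorem 15] without quotient spaces (Theorem 9).

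The individual devices are known. The reduction to polytopes appears in both [2] and [9]. Moving an optimal point along a segment comes from the classical proof of the convex-concave saddle point theorem [3, Chapter VI]. Looking for a primal solution among convex combinations of the minimizers attached to an optimal multiplier is standard in Lagrangian duality [4, Chapter XII]. Our contribution is to combine them into an elementary proof of (1).

## 2. Notation and a preliminary result.

Let $X$ and $Y$ be real separated locally convex spaces, paired by $\langle\cdot,\cdot\rangle:Y\times X\to\mathbb R$. Topological terms refer to the weak topology on $X$ and to the Mackey topology on $Y$. The latter has as a base of neighborhoods of $0$ the polars

$$K^o:=\{p\in Y \mid \langle p,x\rangle\le 1\ \ \forall x\in K\}$$

of the nonempty convex, balanced, compact sets $K\subseteq X$.

For $f:X\to\overline{\mathbb R}$ we write $\operatorname{dom} f:=\{x\mid f(x)<+\infty\}$ and $[f\le\lambda]:=\{x\mid f(x)\le\lambda\}$. The function is *proper* if it never equals $-\infty$ and is not identically $+\infty$. It is *inf-compact* if $[f\le\lambda]$ is compact for all $\lambda\in\mathbb R$. A proper inf-compact function is lsc and attains a finite minimum. We put

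$$f^*(p):=\sup_{x\in X}\{\langle p,x\rangle-f(x)\},\qquad f^{**}(x):=\sup_{p\in Y}\{\langle p,x\rangle-f^*(p)\},$$

and, for a nonempty set $A\subseteq Y$,

$$\sigma_A(x):=\sup_{p\in A}\langle p,x\rangle,\qquad (\sigma_A\Box f)(x):=\inf_{y\in X}\{f(y)+\sigma_A(x-y)\}.$$

This inf-convolution is *exact* if the infimum is attained for every $x$. Clearly $\sigma_A=\sigma_{\overline A}$. We write $\operatorname{co}(A)$ for the convex hull of $A$, and $\operatorname{ri}(A)$ for the interior of $A$ in its closed affine hull. Thus $\operatorname{ri}(A)=\operatorname{int}(A)$ when $\operatorname{int}(A)\neq\emptyset$.

We use two textbook facts on locally convex spaces [12]. First, a convex set $A$ with $\operatorname{ri}(A)\ne\emptyset$ lies in the closure of $\operatorname{ri}(A)$. Second, $[\sigma_{K^o}\le\rho]=\rho K$ for $K$ as above and $\rho>0$ (the bipolar theorem).

DEFINITION 2. *We call $f:X\to\overline{\mathbb R}$ epi-pointed when $\operatorname{dom} f^*$ contains a point of continuity of $f^*$.*

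The next lemma turns this hypothesis into compactness. It is classical, part (a) being one implication of a theorem of Moreau [6, §8.f], and we include the proof.

LEMMA 3. *Let $f:X\to\overline{\mathbb R}$ be proper and weakly lsc.*

(a) *If $f$ is epi-pointed, then $\operatorname{int}(\operatorname{dom} f^*)\neq\emptyset$ and $f-p_0$ is inf-compact for some $p_0\in Y$.*

(b) *If $f-p_0$ is inf-compact for some $p_0\in Y$, then $f-p$ is inf-compact for every $p\in\operatorname{ri}(\operatorname{dom} f^*)$.*

*Proof.* (a) By continuity, $f^*$ is bounded above by some $b\in\mathbb R$ on a neighborhood $p_0+K^o$. This says that $f-p_0\ge\sigma_{K^o}-b$. Hence each sublevel set of $f-p_0$ is a closed subset of some $\rho K$.

(b) Since $f-p_0$ is bounded below, $p_0\in\operatorname{dom} f^*$. Prolonging the segment from $p_0$ to $p$, we write $p=tp_0+(1-t)q$ with $t\in(0,1)$ and $q\in\operatorname{dom} f^*$. Then $f-p\ge t(f-p_0)-(1-t)f^*(q)$, so each sublevel set of $f-p$ is a closed subset of a sublevel set of $f-p_0$. ∎

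## 3. The biconjugate formula and the characterization of convexity.

The work is done in the following proposition, whose proof does not use Lemma 3.

PROPOSITION 4. *Let $f:X\to\overline{\mathbb R}$ be proper and let $D\subseteq Y$ be nonempty and convex. Suppose that, for every $q\in D$, the function $f-q$ is inf-compact and $\operatorname{argmin}\{f-q\}$ is convex. Then, for every $x\in X$,*

$$\min_{y\in X}\{f(y)+\sigma_D(x-y)\}=\sup_{q\in D}\{\langle q,x\rangle-f^*(q)\}. \tag{2}$$

*Proof.* Fix $x$, and for $q\in D$ set

$$L_q(y):=f(y)+\langle q,x-y\rangle,\qquad m(q):=\min_X L_q=\langle q,x\rangle-f^*(q)\in\mathbb R.$$

Let $c:=\sup_D m$. Every $y$ satisfies $f(y)+\sigma_D(x-y)=\sup_{q\in D}L_q(y)\ge c$. So we may assume that $c<+\infty$, and we must show that the compact sets $[L_q\le c]$, $q\in D$, have a common point. It is enough to do this for finitely many $q_1,\dots,q_n\in D$.

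The function $m$ is an infimum of continuous affine functions, hence upper semicontinuous. It therefore attains its maximum $v\le c$ on the polytope $C:=\operatorname{co}\{q_1,\dots,q_n\}\subseteq D$ at some point $p$. The sets

$$S_q:=[L_q\le v],\qquad q\in C,$$

are then nonempty and compact, and $S_p=\operatorname{argmin}\{f-p\}$ is convex.

*Step 1: $S_p$ meets $S_q$ for every $q\in C$.* Let $z$ minimize $L_p$ on $S_q$. For $t\in(0,1)$ choose $y_t\in S_{(1-t)p+tq}$, so that

$$(1-t)L_p(y_t)+tL_q(y_t)\le v.$$

Since $L_p(y_t)\ge v$, this forces $y_t\in S_q$. Hence $(1-t)L_p(z)+t\,m(q)\le v$. Letting $t\to0^+$ gives $z\in S_p$.

*Step 2: $S_p$ meets $S_{q_1}\cap\dots\cap S_{q_n}$.* For $y\in S_p$ we have $L_{q_i}(y)-v=\langle q_i-p,x-y\rangle$, which is continuous and affine in $y$. Therefore

$$\{(L_{q_1}(y)-v,\dots,L_{q_n}(y)-v)\mid y\in S_p\}$$

is a nonempty compact convex subset of $\mathbb R^n$. If it missed the orthant $(-\infty,0]^n$, strict separation would give $\lambda_1,\dots,\lambda_n\ge0$ with sum $1$ such that $\sum_i\lambda_iL_{q_i}>v$ on $S_p$. But $\sum_i\lambda_iL_{q_i}=L_q$ for $q:=\sum_i\lambda_iq_i\in C$, so this would contradict Step 1.

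Thus some $y$ satisfies $L_{q_i}(y)\le v\le c$ for all $i$, as required. ∎

We now obtain the main theorem of [2], together with the exactness stated without proof in [2, Remark 10].

THEOREM 5 (see [2, Theorem 8]). *Let $f:X\to\overline{\mathbb R}$ be weakly lsc and epi-pointed. Suppose that $\operatorname{argmin}\{f-p\}$ is convex for every $p$ in a convex dense subset $D$ of $\operatorname{dom} f^*$. Then*

$$f^{**}=\sigma_{\operatorname{dom} f^*}\Box f,$$

*and the inf-convolution is exact.*

*Proof.* Since $\operatorname{dom} f^*\ne\emptyset$, the function $f$ never equals $-\infty$. If $f\equiv+\infty$, both sides are identically $+\infty$. So let $f$ be proper.

By Lemma 3(a), the convex set $\operatorname{dom} f^*$ has nonempty interior. Hence $D\cap\operatorname{int}(\operatorname{dom} f^*)$ is still convex and dense in $\operatorname{dom} f^*$, and we replace $D$ by this set. Then $\sigma_D=\sigma_{\operatorname{dom} f^*}$, and $f-q$ is inf-compact for all $q\in D$ by Lemma 3. For $x\in X$, Proposition 4 gives

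$$f^{**}(x)\le\min_{y\in X}\{f(y)+\sigma_{\operatorname{dom} f^*}(x-y)\}=\sup_{q\in D}\{\langle q,x\rangle-f^*(q)\}\le f^{**}(x). \tag{3}$$

The first inequality holds because $\langle q,x\rangle-f^*(q)\le f(y)+\langle q,x-y\rangle$ for all $q\in\operatorname{dom} f^*$ and $y\in X$. ∎

The next example shows where the two convexity assumptions enter.

*Example* 6. Let $f$ equal $0$ on the unit circle of $\mathbb R^2$ and $+\infty$ elsewhere. Then $f^*$ is the Euclidean norm, $f$ is lsc and epi-pointed, and (1) fails at $x=0$. The set $\operatorname{argmin}\{f-q\}$ is a singleton for $q\ne0$ and is the whole circle for $q=0$.

In the proof of Proposition 4, take $x=0$ and let $q_1,q_2,q_3$ be the vertices of an equilateral triangle centered at the origin. Then $p=0$ and $v=0$. Step 1 still holds, but the three half-circles $S_{q_i}$ have no common point. So connectedness of the sets of minimizers cannot replace their convexity in Step 2. The choice $D=\mathbb R^2\setminus\{0\}$ shows that the convexity of $D$, which keeps $p$ inside $D$, cannot be dropped either.

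The characterization of convexity [2, Corollary 11] follows.

COROLLARY 7. *If, in addition to the hypotheses of Theorem 5, $\operatorname{dom} f^*$ is dense in $Y$, then $f$ is convex.*

*Proof.* The function $\sigma_{\operatorname{dom} f^*}=\sigma_Y$ equals $0$ at the origin and $+\infty$ elsewhere. Hence (1) reads $f^{**}=f$. ∎

*Remark* 8. Theorem 1 follows from Proposition 4 alone. Indeed, there $\sigma_D=\sigma_{X^*}$, so (2) expresses $f$ as a supremum of affine functions.

Proposition 4 does not require $D$ to have interior points. It therefore also yields the biconjugate formula of [2, Theorem 15], without the assumption made there that $f^*$ is continuous on $\operatorname{ri}(\operatorname{dom} f^*)$ relative to the closed affine hull.

THEOREM 9. *Let $f:X\to\overline{\mathbb R}$ be proper and weakly lsc, with $f-p_0$ inf-compact for some $p_0\in Y$. Let $D$ be a nonempty convex set such that $D\subseteq\operatorname{ri}(\operatorname{dom} f^*)\subseteq\overline D$, and suppose that $\operatorname{argmin}\{f-p\}$ is convex for every $p\in D$. Then (1) holds and the inf-convolution is exact. If, moreover, $\overline D$ is the closed affine hull $F$ of $\operatorname{dom} f^*$, then*

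$$f^{**}(x)=\min\{f(y)+\langle p_0,x-y\rangle\mid y\in x+(F-p_0)^\perp\}\qquad\forall x\in X,$$

*where $(F-p_0)^\perp$ is the annihilator of $F-p_0$ in $X$.*

*Proof.* The set $\operatorname{ri}(\operatorname{dom} f^*)$ is nonempty, so $D$ is dense in $\operatorname{dom} f^*$ and $\sigma_D=\sigma_{\operatorname{dom} f^*}$. By Lemma 3(b), Proposition 4 applies to $D$, and (3) follows as before. For the last assertion, note that $p_0\in\operatorname{dom} f^*\subseteq F$, so that $F-p_0$ is a linear subspace. Hence $\sigma_{\operatorname{dom} f^*}=\sigma_F$ equals $\langle p_0,\cdot\rangle$ on $(F-p_0)^\perp$ and $+\infty$ elsewhere. ∎
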